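# How Much Can Bagging Increase Variance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Buja and Stuetzle showed, by a second order analysis of U-statistics, that bagging sometimes increases variance. We determine limits to this phenomenon for arbitrary symmetric statistics of $N$ i.i.d. observations. Bagging here is the exact average over all resamples. It is *conventional* if the resamples have size $M=N$ and are drawn with replacement. Our findings are these:

- Conventional bagging cannot increase variance under all distributions. For every $N\ge2$ and every non-additive statistic, it strictly reduces variance under some distribution with at most $N$ support points. We prove a lower bound on the reduction, integrated against Haldane's measure on a suitable support set. The bound is optimal up to an absolute constant.
- Conventional bagging can multiply the maximal variance of a bounded statistic by $e-1+o(1)$, and by no more.
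- The first finding fails for all resample sizes $M\ne N$ with $N/M$ bounded, including half-sampling. For large $N$ there is a sum of U-statistics, depending on $N$ and $M$, whose bagged variance is at least $e^{cN}$ times its raw variance under every distribution. The increase is strict under every positive density.
- For a fixed non-additive sum of U-statistics, and to second order, conventional bagging and half-sampling minimize the integrated change in mean squared error.

## 1 Introduction

Breiman (1996) proposed bagging on the grounds that averaging over bootstrap samples should reduce variance. Buja and Stuetzle (2000, 2006) tested this reasoning on finite sums of U-statistics. Put $g=N/M$ for resampling with replacement and $g=N/M-1$ for resampling without. For $g$ bounded away from $0$ and $\infty$ they obtained

$$
\begin{aligned}
\mathrm{Var}(U^{bag})-\mathrm{Var}(U)&=2g\,T_{\rm Var}\,N^{-2}+O(N^{-3}),\\
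\mathrm{Bias}^2(U^{bag})-\mathrm{Bias}^2(U)&=(g^2+2g)\,T_{\rm Bias}\,N^{-2}+O(N^{-3}).
\end{aligned}\tag{1}
$$

They pointed out that $T_{\rm Var}$ can be positive. Its sign depends on the distribution as well as on the statistic. We ask how far their negative result can be strengthened. Is there a statistic for which bagging increases variance *whatever the distribution*? By how much can bagging increase the variance under the least favorable distribution?

Earlier comparisons of bagged and raw statistics are asymptotic and concern special classes, such as smooth estimators (Friedman and Hall 2007) and threshold rules (Bühlmann and Yu 2002). Exact formulas exist for particular statistics such as the sample variance (Mihelich *et al.* 2019).

The finite sample results for general statistics make other comparisons. Hoeffding (1948) and Su *et al.* (2026) compare an average over subsamples with the statistic on a single subsample. Soloff, Barber and Willett (2024) and Barber and Samworth (2026) bound the instability of a bagged statistic in terms of the range of the raw one. We know of no earlier theorem that guarantees a reduction relative to the raw statistic on the full sample for an arbitrary non-additive statistic.

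We prove such a theorem for conventional bagging and show by examples how little room there is to extend it. In particular it fails for half-sampling, although both schemes have $g=1$ and are indistinguishable in (1). Proofs are in the appendix.

## 2 Resampling for General Statistics

Let $X_1,\dots,X_N$ be i.i.d. from $F$, with $N\ge2$. Let $U$ be a real, measurable, permutation symmetric function of the sample. Until Section 5, bagging is conventional:

$$U^{bag}=N^{-N}\sum_{i_1,\dots,i_N}U(X_{i_1},\dots,X_{i_N}).$$

We split $U$ into an additive part and a remainder:

$$A=\frac1N\sum_iU(X_i,\dots,X_i),\qquad R=U-A .$$

The statistic is *additive* if $R\equiv0$, and then $U^{bag}=U$.

A finite set $\{x_1,\dots,x_k\}$ is *minimal* for $U$ if $R\neq0$ for some sample from this set, while $R=0$ for all samples from its proper subsets. Every non-additive statistic has a minimal set: take a sample with $R\ne0$ that has as few distinct values as possible. Necessarily $2\le k\le N$.

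A distribution on a set of $k$ points is a probability vector $p$. A statistic is then a function of the counts $n=(n_1,\dots,n_k)$, which are Multinomial$(p;N)$. Bagging is the linear operator

$$\mathcal BS(n)=\mathbf E_{n/N}\,S .$$

We integrate over distributions with Haldane's measure

$$d\pi(p)=\frac{dp_1\cdots dp_{k-1}}{p_1\cdots p_k}.$$

This measure is infinite, but polynomials that vanish on the boundary of the simplex are integrable.

Let $\Omega$ be the set of count vectors with all $n_i\ge1$. Let $H$ be the space of statistics that vanish outside $\Omega$. It is mapped into itself by $\mathcal B$, and on a minimal set it contains $R$. The Dirichlet integral gives the inner product

$$\langle S,S'\rangle=\int \mathbf E_p[SS']\,d\pi(p)=N\sum_{n\in\Omega}\frac{S(n)S'(n)}{n_1\cdots n_k}.$$

**Notation:** We write $t_{[j]}=t(t-1)\cdots(t-j+1)$ and $\lambda_k=N_{[k]}/N^k$. Thus $0<\lambda_k\le1-1/N$ for $2\le k\le N$.

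The main technical step is that bagging is a strict contraction of $H$.

**Proposition 1:** *For all $2\le k\le N$ and all $S\in H$,*

$$\|\mathcal BS\|^2\le\lambda_k^{1/9}\,\|S\|^2 .$$

The eigenvalues of $\mathcal B$ are easy to find, but they do not give this bound, because $\mathcal B$ is in general not self-adjoint. The proof is in Sections A1 and A2.

## 3 Variance

Our main result is a lower bound on the variance removed by bagging.

**Proposition 2:** *Let $U$ be any non-additive symmetric statistic of $N\ge2$ observations, and let $p$ range over the distributions on a minimal set of $k$ points. For conventional bagging,*

$$\int\big[\mathrm{Var}_p(U)-\mathrm{Var}_p(U^{bag})\big]\,d\pi(p)\ \ge\ \big(1-\lambda_k^{1/9}\big)\int\mathrm{Var}_p(R)\,d\pi(p)\ >\ 0 .$$

*Both integrals converge absolutely.*

The proof is in Section A3.

The factor $1-\lambda_k^{1/9}$ is at least $1/(9N)$, which is the relative order of the effect in (1). It is optimal up to an absolute constant for every $N$ and $k$. Indeed, $U=n_1\cdots n_k$ has $U^{bag}=\lambda_kU$, so its exact factor is $1-\lambda_k^2\le18(1-\lambda_k^{1/9})$.

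**Corollary 3:** *Let $U$ be symmetric. If conventional bagging gives $\mathrm{Var}_F(U^{bag})\ge\mathrm{Var}_F(U)$ for every $F$ with at most $N$ support points, then $U$ is additive and $U^{bag}=U$.*

No regularity is assumed. For example, $U$ may be the prediction of a regression tree at a test point, provided the tree does not depend on the order of the data.

If $U$ is a bounded, continuous, non-additive function of Euclidean data, a reduction also occurs under a smooth positive density. To see this, convolve a favorable discrete distribution with a narrow Gaussian and note that both variances are weakly continuous in $F$.

## 4 Maximal Variance

The reduction in Proposition 2 need not occur where the variance is largest. The maximum over distributions can rise, by a factor that we determine asymptotically.

**Proposition 4:** *For every bounded symmetric statistic and conventional bagging,*

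$$\sup_F\mathrm{Var}_F(U^{bag})\le\big[(1-1/N)^{-N}-1\big]\,\sup_F\mathrm{Var}_F(U).$$

*The factor tends to $e-1$, and this limit cannot be improved. There are bounded symmetric statistics $U_N$ of real data with*

$$\sup_F\mathrm{Var}_F(U_N)\le1+o(1),\qquad \mathrm{Var}_{\mathcal N(0,1)}(U_N^{bag})\to e-1 .$$

The upper bound follows quickly from Hoeffding's argument, in the form of the variance drop lemma of Madiman and Barron (2007). The same factor appears in the stability bound of Soloff, Barber and Willett (2024).

The new part is the example, whose raw variance has to be controlled under all distributions at once. It is a sum of signs over the *distinct* sample values, studentized by the pattern of ties. See Section A4.

## 5 Other Resampling Schemes, With and Without Replacement

For $M\ne N$ the statistic must be defined at two sample sizes. We use the class of Buja and Stuetzle: plug-in estimates $U(F_N)$ of functionals $U(F)$ that are finite sums of expectations of kernels. Like them, we call these sums of U-statistics although diagonal terms are included. The bagged statistic averages $U$ over the empirical distributions of the resamples.

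**Proposition 5:** *For every $K\ge1$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $M\ge N/K$ and $M\ne N$. Resample with replacement or, if $M<N$, in either mode. Then there is a finite sum of U-statistics of real data, with bounded kernels depending on $N$ and $M$, such that*

$$\mathrm{Var}_F(U^{bag})\ge e^{cN}\,\mathrm{Var}_F(U)\qquad\text{for every }F .$$

*The left side is positive whenever $F$ has an everywhere positive density. If $M$ divides $N$, so is the right side, and $U$ has order at most $N$.*

If $M$ does not divide $N$, the example is simple: resamples produce empirical distributions that no sample can produce.

The substantial case is that of a divisor, such as $M=N/2$. A half-sample with every point counted twice is a possible sample of size $N$. Half-sampling and conventional bagging therefore average values of the same function of $N$ arguments. Yet half-sampling can be harmful under all distributions, and conventional bagging cannot. The construction is in Section A5.

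## 6 Choice of Resample Size

For a fixed statistic, the coefficients in (1) satisfy an exact identity.

**Proposition 6:** *Let $U$ be a fixed, non-additive, finite sum of U-statistics. Take a set that is minimal for $U$ when $N$ is at least the order of $U$. Then*

$$\int T_{\rm Var}(p)\,d\pi(p)=-2\int T_{\rm Bias}(p)\,d\pi(p)<0 .$$

*Hence the coefficient of $N^{-2}$ in $MSE(U^{bag})-MSE(U)$ has integral*

$$(g^2-2g)\int T_{\rm Bias}\,d\pi .$$

The proof is in Section A6.

Buja and Stuetzle found that $g=1$ is optimal exactly when $T_{\rm Var}/T_{\rm Bias}=-2$. By Proposition 6, this is the ratio of the integrated coefficients for every statistic in their class. In the integrated sense, bagging is beneficial exactly for $0<g<2$, that is, for $M_{with}>N/2$ and $N/3<M_{w/o}<N$.

The optimality of $g=1$ has a Bayesian explanation. The posterior under Haldane's measure is Rubin's (1981) Bayesian bootstrap, whose relation to bagging was studied by Clyde and Lee (2001). Fushiki, Komaki and Aihara (2005) give a related asymptotic analysis for predictive densities. This connection suggests the measure $\pi$. It does not give Proposition 2, because the two bootstraps can differ greatly on non-smooth statistics.

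## 7 An Example

Let the data take the values $0$ and $1$, with $p=P[X=1]$, and let $U=\mathrm{mean}(X)^d$ for a fixed $d\ge2$. The formulas of Section A6 give

$$T_{\rm Var}=d\binom d2p^{2d-2}(1-p)(d-1-dp),\qquad T_{\rm Bias}=\binom d2^2p^{2d-2}(1-p)^2 .$$

To second order, bagging increases variance for all $0<p<1-1/d$. The favorable distributions can therefore be confined to an arbitrarily short interval. They nevertheless outweigh the others:

$$\int T_{\rm Var}\,d\pi=-\binom d2\frac{d}{2(2d-1)},\qquad \int T_{\rm Bias}\,d\pi=\binom d2\frac{d}{4(2d-1)} .$$

## 8 Conclusions

Breiman's heuristic has an exact form that holds for every non-additive symmetric statistic and every $N\ge2$: conventional bagging reduces variance when the change is integrated over the distributions on a minimal set. The maximal variance can still rise by about 72%, and the guarantee does not carry over to half-sampling.

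We have not determined the best exponent in Proposition 1, which lies between $1/9$ and $2$. Nor do we know the smallest order of a statistic for which half-sampling is harmful under all distributions. Proposition 5 uses order at most $N$, and Proposition 6 shows that no fixed statistic works for all large $N$. Our statement about mean squared error is only a second order one.

## Appendix

For a vector $a$ we write $|a|=\sum_i a_i$ and $p^a=\prod_i p_i^{a_i}$. We repeatedly use the Dirichlet integral

$$\int p^a\,d\pi=\frac{\prod_i\Gamma(a_i)}{\Gamma(|a|)}\qquad(\text{all }a_i>0).\tag{2}$$

### A1. Three Inequalities

Let $V,V'$ be independent and uniform on $(-\frac12,\frac12)$. For integers $t\ge1$ put

$$\gamma(t)=\exp\mathbf E\log(t+V-V'),\qquad y(t)=\frac{t^2}{\gamma(t)},\qquad \phi(t)=\frac{\Gamma(t+1/3)}{\Gamma(t)} .$$

Also put $\phi(0)=0$, and $\psi(t)=t/(t+\frac13)$ for real $t\ge0$.

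**(a)** *For every $m\in\Omega$,*

$$\sum_{n\in\Omega}\prod_i\frac{\gamma(n_i)^{m_i-2/3}}{\Gamma(m_i+1/3)}\le\frac{N^{N+k/3-1}}{\Gamma(N+k/3)} .$$

Let $V_1,\dots,V_{k-1}$ be independent copies of $V$, and let $V_0=V_k=0$. For $n\in\Omega$ put $z_i=n_i+V_i-V_{i-1}$. Then $z_i>0$ and $|z|=N$.

The first $k-1$ partial sums of $z$ are uniform on the unit cube centered at those of $n$. These cubes are disjoint for different $n$, and passing to partial sums has Jacobian 1.

We have $\mathbf E\log z_i\ge\log\gamma(n_i)$. This is an equality for $1<i<k$ and follows from Jensen's inequality for $i=1,k$. The exponents $m_i-2/3$ are positive, so a second use of Jensen's inequality gives

$$\prod_i\gamma(n_i)^{m_i-2/3}\le\mathbf E\prod_iz_i^{m_i-2/3}.$$

The sum of the right side over $n$ is at most the integral of $\prod z_i^{m_i-2/3}$ over $\{z>0,\ |z|=N\}$ with respect to $dz_1\cdots dz_{k-1}$. Rescaling and (2) give (a).

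**(b)** *For integers $t\ge1$, the number $y=y(t)$ satisfies $y\ge t$ and $t\,e^{3(y-t)}\le y+\frac13$.*

The variable $V-V'$ is symmetric, with $2j$-th moment $2/((2j+1)(2j+2))$. Hence

$$\log\frac yt=-\mathbf E\log\Big(1+\frac{V-V'}t\Big)=\sum_{j\ge1}\frac{t^{-2j}}{j(2j+1)(2j+2)}>0 .$$

For $t=1$, direct integration gives the value $\frac32-2\log2<0.1138$. So $y=e^{3/2}/4$ lies between $1.12$ and $1.121$, and

$$e^{3(y-1)}<e^{0.363}<1.44<y+\tfrac13 .$$

For $t\ge2$, separating the first term of the series gives

$$\log\frac yt\le\frac1{t^2}\Big(\frac1{12}+\frac{0.1138-1/12}4\Big)\le\frac{0.091}{t^2}.$$

We apply twice the bound $e^u\le1+1.1u$, valid for $0\le u\le0.16$. It gives first $3(y-t)\le0.301/t$, and then

$$e^{3(y-t)}\le1+\frac{0.332}t<1+\frac1{3t}\le\frac{y+1/3}{t}.$$

**(c)** *For integers $t\ge0$, $\phi(t)^3\le t\,\psi(t)$.*

The case $t=0$ is trivial. For $t\ge1$ let $h(t)=\phi(t)^3/(t\psi(t))$. Then

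$$\frac{h(t+1)}{h(t)}=\frac{(t+\frac13)^2(t+\frac43)}{t(t+1)^2}=1+\frac4{27\,t(t+1)^2}>1 .$$

Since $h(t)\to1$ as $t\to\infty$, we get $h\le1$.

### A2. The Norm of the Bagging Operator

We prove Proposition 1 by a weighted Cauchy–Schwarz inequality, as in Schur's test. Fix $n\in\Omega$ and write $\gamma_i=\gamma(n_i)$ and $y_i=y(n_i)$. With $c_N=N!/N^N$,

$$\mathcal BS(n)=c_N\sum_{m\in\Omega}S(m)\prod_i\frac{n_i^{m_i}}{m_i!}.$$

Therefore

$$\mathcal BS(n)^2\le Q(n)\cdot c_N\sum_{m\in\Omega}S(m)^2\prod_i\frac{\gamma_i^{m_i-2/3}}{m_i\,\Gamma(m_i+1/3)},\tag{3}$$

where

$$Q(n)=c_N\prod_i\gamma_i^{2/3}\ \sum_{m\in\Omega}\prod_i\frac{y_i^{m_i}}{m_i!}\,\phi(m_i).$$

Let $Y=\sum y_i$, so that $Y\ge N$ by (b). Let $m$ now be Multinomial$(y/Y;N)$. Since $\phi(0)=0$,

$$Q(n)=(Y/N)^N\prod_i\gamma_i^{2/3}\ \mathbf E\prod_i\phi(m_i).$$

By (c) and Hölder's inequality,

$$\Big(\mathbf E\prod_i\phi(m_i)\Big)^3\le\mathbf E\Big[\prod_im_i\Big]\ \mathbf E\Big[\prod_i\psi(m_i)\Big].$$

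For a set $J$ of $j$ indices,

$$\mathbf E\prod_{i\in J}m_i=\frac{N_{[j]}}{Y^j}\prod_{i\in J}y_i\le\frac{N_{[j]}}{N^j}\prod_{i\in J}y_i .\tag{4}$$

So the first factor is at most $\lambda_k\prod y_i$.

The function $\psi$ is concave and increasing with $\psi(0)=0$. It lies below its tangent at $y_i$, and this tangent has nonnegative slope and intercept. Expanding the product of the tangents and using (4) shows that the second factor is at most $\prod\psi(y_i)$.

Now use $(Y/N)^N\le e^{Y-N}$, the relation $\gamma_iy_i=n_i^2$, and (b):

$$Q(n)^3\le\lambda_k\prod_i\frac{e^{3(y_i-n_i)}\,n_i^4}{y_i+1/3}\le\lambda_k\prod_in_i^3 .$$

We insert this in (3), divide by $\prod n_i$, sum over $n$, and apply (a). The result is

$$\|\mathcal BS\|^2\le\lambda_k^{1/3}\ \frac{\Gamma(N)N^{k/3}}{\Gamma(N+k/3)}\ \|S\|^2 .$$

For $k\ge3$ the fraction is at most 1, by log-convexity of $\Gamma$. For $k=2$, log-convexity gives $\Gamma(N+1)\le\Gamma(N+\frac23)(N+\frac23)^{1/3}$. The fraction is then at most

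$$\Big(1+\frac2{3N}\Big)^{1/3}\le\Big(1-\frac1N\Big)^{-2/9}=\lambda_2^{-2/9}.$$

In both cases Proposition 1 follows. ∎

### A3. Difference Between Integrated Variances

We prove Proposition 2. For a function $f$ of the counts and $n\in\Omega$, let $\mathcal Df(n)$ be the mean of $\mathbf E_pf$ when $p$ is Dirichlet$(n)$. The measure $P_p[n]\,d\pi(p)$ equals $N/\prod n_i$ times this Dirichlet law. Hence, for $S\in H$,

$$\int\mathrm{Cov}_p(f,S)\,d\pi=\langle f-\mathcal Df,\ S\rangle ,\tag{5}$$

where the inner product uses only values on $\Omega$. The integrand is a polynomial divisible by $p_1\cdots p_k$, so the integral converges absolutely. By (5), $\mathcal D$ is self-adjoint on $H$.

*Removing the additive part.* The function $A$ is linear in the counts, so $\mathcal BA=A$ and $\mathcal DA=A$. By (5), its covariances with $R$ and with $\mathcal BR$ integrate to zero. Writing $\mathcal V(S)=\int\mathrm{Var}_p(S)\,d\pi$, we obtain

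$$\int\big[\mathrm{Var}_p(U)-\mathrm{Var}_p(U^{bag})\big]d\pi=\mathcal V(R)-\mathcal V(\mathcal BR).\tag{6}$$

*Diagonalizing $\mathcal V$.* This step is the standard argument for Durrmeyer-type operators (Derriennic 1985; Diaconis, Khare and Saloff-Coste 2008).

Let $H_j$ be the span of the monomials $n^a$ with all $a_i\ge1$ and $|a|\le j$, so that $H_{k-1}=\{0\}$. Let $n_{[a]}$ and $n^{(a)}$ be the corresponding products of falling and of rising factorials. For $|a|=j$, both differ from $n^a$ by an element of $H_{j-1}$. For $|a|=N$, the function $n_{[a]}$ is a positive multiple of the indicator of $n=a$. Thus $H_N=H$.

For $|a|=j$ we have $\mathbf E_p\,n_{[a]}=N_{[j]}p^a$, and so

$$\mathcal B\,n_{[a]}=\lambda_j\,n^a,\qquad \mathcal D\,n_{[a]}=\rho_j\,n^{(a)},\qquad \rho_j=\prod_{i=0}^{j-1}\frac{N-i}{N+i}.$$

Both operators therefore preserve every $H_j$, and $\mathcal D-\rho_j$ maps $H_j$ into $H_{j-1}$. Being self-adjoint, $\mathcal D$ acts as the scalar $\rho_j$ on the orthogonal complement of $H_{j-1}$ in $H_j$.

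Since $1>\rho_k>\dots>\rho_N$, summation by parts in (5) gives

$$\mathcal V(S)=\sum_{j=k}^Nw_j\ \mathrm{dist}(S,H_{j-1})^2,\tag{7}$$

with positive weights $w_k=1-\rho_k$ and $w_j=\rho_{j-1}-\rho_j$ for $j>k$.

*Contracting each term.* Let $S'$ be the projection of $S$ onto $H_{j-1}$. Then $\mathcal BS'\in H_{j-1}$, and Proposition 1 gives

$$\mathrm{dist}(\mathcal BS,H_{j-1})^2\le\|\mathcal B(S-S')\|^2\le\lambda_k^{1/9}\,\mathrm{dist}(S,H_{j-1})^2 .$$

By (7), $\mathcal V(\mathcal BR)\le\lambda_k^{1/9}\mathcal V(R)$. Also $\mathcal V(R)\ge w_k\|R\|^2>0$. Together with (6) this proves Proposition 2, and Corollary 3 is immediate. ∎

### A4. Maximal Variance of Bagged Statistics

We prove Proposition 4. Put $\theta=1-(1-1/N)^N$.

*Upper bound.* Let $I$ be the vector of resampled indices and $U_I$ the statistic computed on the resample. For fixed $I$, take the Hoeffding decomposition $U_I=\sum_JU_{I,J}$ with respect to $X_1,\dots,X_N$. The components of $U^{bag}$ are then $\mathbf E_IU_{I,J}$.

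The component $U_{I,J}$ vanishes unless every index in $J$ occurs in $I$. For $J\ne\emptyset$ this event has probability at most $\theta$. By Cauchy–Schwarz,

$$\mathbf E_X(\mathbf E_IU_{I,J})^2\le\theta\,\mathbf E_I\mathbf E_XU_{I,J}^2 .$$

Summing over $J\neq\emptyset$ gives

$$\mathrm{Var}_F(U^{bag})\le\theta\,\mathbf E\,\mathrm{Var}(U_I\mid I)\le\theta\,\mathrm{Var}(U_I)=\theta\big[\mathrm{Var}_F(U^{bag})+\mathbf E_F\mathrm{Var}_{F_N}(U)\big].$$

Rearranging yields the factor $\theta/(1-\theta)=(1-1/N)^{-N}-1$.

*Construction.* Let $s(x)=1$ for $x\ge0$ and $s(x)=-1$ otherwise. Let $Z$ be $N^{-1/2}$ times the sum of $s(x)$ over the distinct values in the sample. Let $\Phi_j$ be the number of values that occur exactly $j$ times.

The function $f(t)=\int_0^1e^{-tu}du$ has $f''\le\frac13$ for $t\ge0$. It therefore lies below the quadratic

$$a_1+a_2t+a_3t^2:=f(1)+f'(1)(t-1)+\tfrac16(t-1)^2 .$$

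Multiplying by $te^{-t}$ gives

$$e^{-t}-e^{-2t}\le\sum_{j=1}^3a_jt^je^{-t}\qquad(t\ge0),\tag{8}$$

with equality at $t=1$. Let $\tau$ denote truncation to $[-N^{1/4},N^{1/4}]$, and define

$$v=\frac1N\sum_{j=1}^3j!\,a_j\Phi_j,\qquad v_0=e^{-1}-e^{-2},\qquad U_N=\frac{\tau(Z)}{\sqrt{\max(v,v_0)}} .$$

All $O$-terms below are uniform in $F$.

Changing one observation changes $v$ by $O(1/N)$. By the Efron–Stein (1981) inequality, a function that changes by at most $\delta$ in each of $N$ independent arguments has variance at most $N\delta^2/2$. So $\mathrm{Var}_F(v)=O(1/N)$. The map $v\mapsto\max(v,v_0)^{-1/2}$ is Lipschitz, whence

$$\mathbf E_F\Big[U_N-\frac{\tau(Z)}{\sqrt{\max(\mathbf E_Fv,\,v_0)}}\Big]^2=O(N^{-1/2}).\tag{9}$$

*Raw variance.* Suppose first that $F$ has finitely many atoms, with masses $p_x$ and counts $n_x$. For $x\ne x'$, the indicators of $n_x>0$ and $n_{x'}>0$ have covariance

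$$(1-p_x-p_{x'})^N-(1-p_x)^N(1-p_{x'})^N=-Nb_xb_{x'}+\epsilon_{xx'} .$$

Here $b_x=p_x(1-p_x)^{N-1}$. Taylor's formula gives $0\le\epsilon_{xx'}\le\binom N2d_xd_{x'}$, where $d_x=p_x^2(1-p_x)^{N-2}$.

We have $Nb_x\le1$, $\sum b_x\le1$ and $\sum d_x\le1/(N-1)$. The off-diagonal terms of $N\,\mathrm{Var}_F(Z)$ therefore add up to at most

$$-N\Big(\sum_xs(x)b_x\Big)^2+N\sum_xb_x^2+\binom N2\Big(\sum_xd_x\Big)^2\le2 .$$

The diagonal terms are $P[n_x=0]\,P[n_x>0]$. The total variation distance between Binomial$(N,p)$ and Poisson$(Np)$ is at most $p$ (Barbour and Hall 1984). Using this twice, together with (8) and $\sum p_x=1$, we get

$$\mathrm{Var}_F(Z)\le\frac1N\sum_x\big(e^{-Np_x}-e^{-2Np_x}\big)+O(N^{-1})\le\mathbf E_Fv+O(N^{-1}).$$

Truncation does not increase variance, so (9) gives $\mathrm{Var}_F(U_N)\le1+O(N^{-1/4})$.

For general $F$, round the data to a finite grid in a way that preserves $s$. As the grid becomes finer and wider, the pattern of ties is unchanged with probability tending to one. For fixed $N$, the statistic $U_N$ is bounded and depends only on signs and ties. The bound therefore extends to all $F$.

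*Bagged variance.* Normal data are distinct with probability one, so $F_N$ has $N$ atoms of mass $1/N$. The Poisson approximation and equality in (8) give $\mathbf E_{F_N}v=v_0+O(1/N)$. Applying (9) to $F_N$, we obtain

$$U_N^{bag}=v_0^{-1/2}\,\mathbf E_{F_N}\tau(Z)+O(N^{-1/4}).$$

Given $I$, the resampled $Z_I$ is $N^{-1/2}$ times a sum of at most $N$ independent fair signs. So $\mathbf EZ_I^4\le3$ and $\mathbf E(Z_I-\tau(Z_I))^2\le3N^{-1/2}$. The truncation can thus be dropped at a cost of $o(1)$ in $L^2$.

Finally, $\mathbf E_{F_N}Z=\theta N^{-1/2}\sum_is(X_i)$ has variance $\theta^2$. Hence

$$\mathrm{Var}(U_N^{bag})\to\frac{(1-e^{-1})^2}{e^{-1}-e^{-2}}=e-1 .\qquad∎$$

### A5. Statistics Harmed Under All Distributions

We prove Proposition 5. Split the line into $k$ intervals of positive length, with probabilities $p_i$ and counts $n_i$. Every polynomial in $p$ is a finite sum of expectations of bounded kernels.

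*Case 1: $M$ does not divide $N$.* Take $k=2$. Since $1/M$ is not a multiple of $1/N$, there is a polynomial in $p_1$ that equals 1 at $1/M$ and vanishes at all other multiples of $1/M$ or $1/N$ in $[0,1]$. The raw statistic is identically zero.

The bagged statistic is the probability that exactly one resampled point lies in the first interval. It is zero for $n_1=0$ and positive for $n_1=1$. Its variance is therefore positive whenever $0<p_1<1$.

*Case 2: $N=rM$ with an integer $2\le r\le K$.* Take $k=2\lfloor M/50\rfloor$. For large $N$ we have $M/30\le k\le M/25$. Let $S(n)=n_1\cdots n_k$, and choose a polynomial $U$ with

$$U(n/N)=\begin{cases}S(n)&\text{if every }n_i\text{ is a multiple of }r,\\ 0&\text{otherwise.}\end{cases}$$

Degree $N$ suffices, because on these points $\prod_i(Np_i)_{[a_i]}/a_i!$ is the indicator of $n=a$.

A resample with counts $m$ has empirical distribution $rm/N$, where $U$ takes the value $r^k\prod m_i$. Hence $U^{bag}=\beta S$, with

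$$\beta=\begin{cases}\text{with:}&r^kM_{[k]}/N^k,\\ \text{w/o:}&r^kM_{[k]}/N_{[k]} .\end{cases}$$

In both modes $\beta\ge M_{[k]}/M^k\ge e^{-k^2/M}\ge e^{-k/25}$.

If some $p_i=0$, both statistics vanish almost surely. Assume therefore that all $p_i>0$. Then both variances are positive. Some $p_i$ is at most $1/k$, so

$$P_p[S=0]\ge(1-1/k)^N\ge4^{-N/k}\ge4^{-30K}.$$

By Cauchy–Schwarz, $(\mathbf E_pS)^2\le P_p[S\ne0]\,\mathbf E_pS^2$. It follows that

$$\mathrm{Var}_p(U^{bag})\ge4^{-30K}e^{-2k/25}\,\mathbf E_pS^2.\tag{10}$$

For the raw statistic, consider the law on $\Omega$ proportional to $S(n)^2P_p[n]$. The ratio $\mathbf E_pU^2/\mathbf E_pS^2$ is the probability under this law that all counts are multiples of $r$.

Group the intervals into $k/2$ pairs and condition on the total count of each pair. The pairs are then independent. In a pair with total $t$ and probabilities $q,q'$, the split $(z,t-z)$ has weight

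$$u(z)=z^2(t-z)^2\,\frac{q^z\,(q')^{t-z}}{z!\,(t-z)!},\qquad1\le z\le t-1 .$$

Call $z$ *good* if $z$ and $t-z$ are both multiples of $r$. Then both are at least 2, and $z\pm1$ are possible splits that are not good. Moreover

$$\frac{u(z-1)\,u(z+1)}{u(z)^2}=\Big(1-\frac1{z^2}\Big)^2\frac z{z+1}\cdot\Big(1-\frac1{(t-z)^2}\Big)^2\frac{t-z}{t-z+1}\ge\Big(\frac38\Big)^2 .$$

The probabilities $q,q'$ have cancelled, which makes the bound uniform in $F$.

By the inequality of arithmetic and geometric means, $u(z-1)+u(z+1)\ge\frac34u(z)$. Each split is adjacent to at most two good ones. So the splits that are not good carry at least $3/8$ of the weight of the good ones, and a pair is good with conditional probability at most $8/11$. Therefore

$$\mathrm{Var}_p(U)\le\mathbf E_pU^2\le(8/11)^{k/2}\,\mathbf E_pS^2.\tag{11}$$

We have $\frac12\log\frac{11}8-\frac2{25}>0.07$ and $k\ge N/(30K)$. By (10) and (11), the ratio of the variances is at least $4^{-30K}e^{0.07N/(30K)}$. For large $N$ this exceeds $e^{cN}$ with $c=1/(500K)$. ∎

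### A6. Integrals of the Second Order Coefficients

We prove Proposition 6. On a finite support set, the functional is a polynomial $U(p)$. When $N$ is at least its degree, its restriction to any face of the simplex is determined by its values at the points $n/N$ of that face. Minimal sets are therefore the same for all such $N$. On a minimal set, $R(p)=U(p)-\sum_ip_iU(\delta_{x_i})$ vanishes on the boundary but not identically.

Put $\sigma_{ij}=p_i\delta_{ij}-p_ip_j$ and

$$Lf=\frac12\sum_{i,j}\sigma_{ij}\,\partial_i\partial_jf,\qquad C(f,h)=\sum_{i,j}\sigma_{ij}\,\partial_if\,\partial_jh,\qquad b=LU=LR .$$

Given $\hat p=n/N$, the resample proportions have mean $\hat p$ and covariance $(g/N+O(N^{-2}))\,\sigma(\hat p)$. Their central moments of each fixed higher order are polynomials in $\hat p$ with coefficients $O(N^{-2})$. Taylor's formula gives

$$U^{bag}=U(\hat p)+\frac gN\,b(\hat p)+O(N^{-2}),$$

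where the remainder is a polynomial of bounded degree with coefficients $O(N^{-2})$.

Likewise, for fixed polynomials $f$ and $h$,

$$\mathbf E_pf(\hat p)=f+\frac{Lf}N+O(N^{-2}),\qquad \mathrm{Cov}_p(f(\hat p),h(\hat p))=\frac{C(f,h)}N+O(N^{-2}).$$

The coefficients in (1) are thus

$$T_{\rm Var}=C(U,b),\qquad T_{\rm Bias}=b^2 .$$

We now use the usual integration by parts for the Wright–Fisher operator $L$. If the polynomial $h$ vanishes on the boundary, then for every polynomial $f$,

$$\int\big[C(f,h)+2h\,Lf\big]\,d\pi=0 .\tag{12}$$

To check this, note that on the simplex $h$ is divisible by $p_1\cdots p_k$. It suffices to take $f=p^a$ and $h=p^c$ with all $c_i\ge1$. With $e_i$ the $i$-th unit vector, the integrand is

$$\sum_ia_i(a_i+c_i-1)\,p^{a+c-e_i}-|a|\,(|a|+|c|-1)\,p^{a+c}.$$

By (2), both parts integrate to $|a|\prod_i\Gamma(a_i+c_i)/\Gamma(|a|+|c|-1)$. This proves (12).

On each face, $L$ involves only derivatives along that face. So $b=LR$ vanishes on the boundary, and (12) with $f=U$ and $h=b$ gives

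$$\int T_{\rm Var}\,d\pi=-2\int T_{\rm Bias}\,d\pi .$$

If $b$ vanished identically, (12) with $f=h=R$ would give $\int C(R,R)\,d\pi=0$. Then $R$ would be constant, hence zero, a contradiction. So the integrals are nonzero. Adding the two lines of (1) gives the statement about mean squared error. ∎
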